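# A Short Proof of the LSVM Localization Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— LSVM, due to Tran and Nguyen, locates a sensor in a square field by one binary search per coordinate, with fallible classifiers answering the comparisons. We give a short proof of their bound on its expected error, for every search depth $m\ge1$ and every $\epsilon\in[0,1]$. As in their analysis, the sensor is uniformly distributed, and each step errs with probability at most $\epsilon$ whichever interval contains the true coordinate. The proof uses linearity of expectation and concavity in place of worst-case decision paths and binomial sums. It needs no independence between steps, applies to the expected Euclidean distance, and passes through a sharper bound that is piecewise linear in $\epsilon$.**

***Index Terms*— Sensor localization, SVM, imperfect binary search, error analysis**

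## I. Introduction

A sensor without positioning hardware must infer its location from the network around it. In LSVM [1], Support Vector Machines (SVM) trained on beacon nodes predict on which side of a given line a sensor lies. After $m$ predictions per dimension, the sensor is placed at the center of one of $4^m$ cells of the field $[0,D]^2$. The main result of [1], its Theorem 3.2, states that for a uniformly distributed sensor and error probability $\epsilon$ per step, the expected location error is at most

$$E^u=\sqrt2D\left(\frac1{2^m}+\frac78-\frac{(1-\epsilon)^m}{2^{m+1}}-\frac{(2-\epsilon)^m}{2^m}+\frac{(4-3\epsilon)^m}{2^{2m+3}}\right).\tag{1}$$

The original proof conditions on the number of misclassifications, identifies three families of worst-case decision paths, and evaluates two double sums with binomial weights. It then multiplies the one-dimensional bound by $\sqrt2$. If $X$ and $Y$ are the coordinate errors, this controls $\sqrt{(\mathbb EX)^2+(\mathbb EY)^2}$. The expected distance $\mathbb E\sqrt{X^2+Y^2}$ can be larger, and needs a further argument.

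We know of no other proof of (1). The closest work is a note by Wu [2] on one-dimensional binary search with a fixed error probability at each step. By a recurrence, Wu bounds the expected index error in a table of size $n$ by $\epsilon n$, and also treats the average case. Two ideas that we use appear there: a wrong step costs at most half of the current table, and a wrong first step costs about a quarter of it on average. That note does not consider Formula 1 or two dimensions. Work on noisy search such as [3], [4] has a different aim, namely to correct errors by asking extra questions.

We write the costs of the wrong steps as one inequality valid on every decision path. Its expectation is linear in $\epsilon$. Since $E^u$ is concave in $\epsilon$, a comparison at $\epsilon=0$ and $\epsilon=1$ gives the one-dimensional bound of [1]. One more point, $\epsilon=1/2$, is enough for the Euclidean distance. No result of [1] or [2] is assumed.

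Section II recalls the algorithm, and Section III contains the whole proof. Section IV compares it with the original analysis, and Section V concludes.

## II. LSVM Localization

Scale the field so that $D=1$. Fix $m\ge1$, and put $M=2^m$ and $h=1/M$. Cut $[0,1]$ into $M$ intervals of length $h$, indexed $0,\dots,M-1$. Let $(x,y)$ be the true position of the sensor, and let $k$ be the index of the interval containing $x$.

The x-dimension algorithm starts with the candidate set $I_0=\{0,\dots,M-1\}$. At step $j=1,\dots,m$, it does the following:

1) Split $I_{j-1}$ into a lower and an upper half, each of $2^{m-j}$ consecutive indices. Let $t$ be the first index of the upper half.
2) Ask a classifier whether $k\ge t$. Let $I_j$ be the upper half if the answer is yes, and the lower half otherwise.

At the end $I_m=\{k'\}$, and the estimate $x'$ is the midpoint of interval $k'$. The estimate $y'$ is found in the same way. We write

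$$X=|x-x'|,\qquad Y=|y-y'|,\qquad R=\sqrt{X^2+Y^2}.$$

## III. Error Analysis

### A. Error model

Let $W_j=1$ if the answer at step $j$ is wrong, and $W_j=0$ otherwise. For a given $\epsilon\in[0,1]$, we assume:

- (A1) The position $(x,y)$ is uniformly distributed in the field.
- (A2) $\Pr(W_j=1\mid k)\le\epsilon$ for all $j$ and $k$, and likewise in the y-dimension.

In [1], the $m$ steps are treated as independent trials with error probability $\epsilon$, whatever the true interval is. That model satisfies (A2). We allow any dependence among the steps, within a dimension or across the two.

### B. Error in one dimension

*Lemma 3.1 (Coordinate Error):* Under (A1) and (A2), both $\mathbb EX$ and $\mathbb EY$ are at most

$$L(\epsilon)=\frac{3\epsilon}{4}+\frac{(1-2\epsilon)h}{4}.\tag{2}$$

*Proof:* Follow the distance from $k$ to the set $I_j$. It starts at $0$ and ends at $|k-k'|$.

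A correct answer keeps the candidate nearest to $k$, even if $k$ itself has already been discarded, so it leaves the distance unchanged. A wrong answer at step $j$ removes $2^{m-j}$ candidates from one end, so it adds at most $2^{m-j}$. A wrong first answer adds exactly the distance $d$ from $k$ to the half of $I_0$ not containing $k$. Hence

$$|k-k'|\le dW_1+\sum_{j=2}^m2^{m-j}W_j.\tag{3}$$

Here $d$ is a function of $k$ and is uniform on $\{1,\dots,M/2\}$. By (A2),

$$\mathbb E|k-k'|\le\epsilon\left(\frac M4+\frac12\right)+\epsilon\left(\frac M2-1\right)=\epsilon\left(\frac{3M}4-\frac12\right).$$

The mean distance from $x$ to the midpoint of its own interval is $h/4$. So $\mathbb EX\le h/4+h\,\mathbb E|k-k'|\le L(\epsilon)$. The same argument applies to $Y$. ■

With $D=1$, Formula 1 reads $E^u=\sqrt2B(\epsilon)$, where

$$B(\epsilon)=h+\frac78-\frac h2(1-\epsilon)^m-\left(1-\frac\epsilon2\right)^m+\frac18\left(1-\frac{3\epsilon}4\right)^m.$$

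*Lemma 3.2 (Shape of the Bound):* The function $B$ is concave on $[0,1]$, with $B(0)=h/2$, $B(1)\ge7/8$, and $B(1/2)\ge9/16$.

*Proof:* For $m=1$, $B$ is affine. For $m\ge2$,

$$\frac{B''(\epsilon)}{m(m-1)}\le-\frac14\left(1-\frac\epsilon2\right)^{m-2}+\frac9{128}\left(1-\frac{3\epsilon}4\right)^{m-2}\le0.$$

Substitution gives $B(0)=h/2$, $B(1)=7/8+h^2/8$, and

$$B(1/2)=\frac78-\left[\left(\tfrac34\right)^m-\left(\tfrac12\right)^m\right]+\frac{h^2}{8}\left[\left(\tfrac52\right)^m-4\right].$$

For $m=1$ this is $37/64>9/16$. For $m\ge2$ the second bracket is positive. The first bracket equals $5/16$ at $m=2$ and then decreases, since it drops by $\frac14(\frac34)^m-\frac12(\frac12)^m>0$ from $m$ to $m+1$. Thus $B(1/2)\ge7/8-5/16=9/16$. ■

An affine function that lies below a concave function at both ends of an interval lies below it throughout. Since $L(0)=h/4\le B(0)$ and $L(1)<3/4<B(1)$, we obtain

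$$\mathbb EX,\ \mathbb EY\le B(\epsilon).\tag{4}$$

This is the one-dimensional bound that is multiplied by $\sqrt2$ in [1]. The value $B(1/2)$ is needed only for the Euclidean distance, to which we now turn.

### C. Error in two dimensions

*Theorem 3.3 (Localization Error):* Let $m\ge1$ and $0\le\epsilon\le1$. Under (A1) and (A2), the expected Euclidean distance between the true and estimated positions in $[0,D]^2$ is at most

$$D\min\left\{2L(\epsilon),\ L(\epsilon)+\frac5{12}\right\}\le E^u.\tag{5}$$

*Proof:* Take $D=1$. Let $U=\max(X,Y)$ and $V=\min(X,Y)$. Since $(U+V/2)^2\ge U^2+UV\ge R^2$,

$$R\le U+\frac V2=\frac{X+Y}2+\frac U2,\qquad\text{so}\qquad \mathbb ER\le L+\frac{\mathbb EU}2.$$

We have $\mathbb EU\le\mathbb EX+\mathbb EY\le2L$. Also, since $x',y'\in[0,1]$,

$$U\le\tfrac12+\max\left(|x-\tfrac12|,\ |y-\tfrac12|\right).$$

The maximum of two independent uniform variables on $[0,1/2]$ has mean $1/3$, so $\mathbb EU\le5/6$. Therefore $\mathbb ER\le\min\{2L,\ L+5/12\}$.

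It now suffices to show that $2L\le\sqrt2B$ on $[0,1/2]$ and that $L+5/12\le\sqrt2B$ on $[1/2,1]$. By concavity, we need only check the endpoints, using Lemma 3.2 and $\sqrt2>1.41$:

| $\epsilon$ | $2L$ | $L+5/12$ | $\sqrt2B$ is at least |
|---|---|---|---|
| $0$ | $h/2$ | not needed | $\sqrt2\,h/2$ |
| $1/2$ | $3/4$ | $19/24<0.792$ | $9\sqrt2/16>0.793$ |
| $1$ | not needed | $7/6-h/4<1.17$ | $7\sqrt2/8>1.23$ |

In each row the last entry is the largest. ■

## IV. Comparison with the Original Analysis

Nothing in this section is used in the proof above.

### A. Size of the bounds

Table I evaluates both bounds for $D=100$ meters and $m=7$, the setting simulated in [1].

TABLE I
BOUNDS ON THE EXPECTED LOCATION ERROR (METERS)

| $\epsilon$ | 0.01 | 0.05 | 0.11 |
|---|---|---|---|
| $E^u$ | 4.6 | 19.5 | 39.1 |
| Left side of (5) | 1.9 | 7.9 | 16.8 |

For fixed $0<\epsilon<1/2$, $E^u$ tends to $7\sqrt2D/8$ as $m$ grows, while $2DL(\epsilon)$ decreases to $3D\epsilon/2$. The main reason for the gap is that [1] moves all misclassifications to the most damaging steps, whereas (3) charges each at the step where it occurs.

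There is also an arithmetic reason. Equation (11) in our copy of [1] has the coefficient $9\times2^{m-3}$ where the sum gives $7\times2^{m-3}$. This only enlarges the bound, and we have proved Formula 1 as printed.

### B. Worst-case placement of misclassifications

The computation in [1] uses only that, given $k$, the number $N$ of wrong steps is binomial with parameters $m$ and $\epsilon$. Inequality 3 also yields the coordinate bound (4) when this replaces (A2), however the wrong steps are placed.

Indeed, if $N=i\ge1$, adding the $i$ largest weights in (3) and using $d\le M/2$ gives

$$|k-k'|\le\max\left(d,\frac M4\right)+\sum_{j=2}^{i}\frac M{2^j}\le\frac d2+\frac{3M}4-\frac M{2^i}.$$

If $N=0$, then $k'=k$. Since $N$ is independent of $k$, in both cases

$$\frac h4+h\,\mathbb E\big[\,|k-k'|\ \big|\ N=i\,\big]\le h+\frac78-\frac h2\mathbf 1_{\{i=0\}}-2^{-i}+\frac{4^{-i}}8.$$

Averaging over $N$ with $\mathbb E s^N=(1-\epsilon+\epsilon s)^m$ turns the right side into $B(\epsilon)$, term by term. Hence $\mathbb EX\le B(\epsilon)$.

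## V. Conclusion

Under (A1) and (A2), the error bound of Tran and Nguyen follows from one inequality along the decision path and the concavity of their formula. The argument covers all $m$ and $\epsilon$, removes the independence assumption, and bounds the expected Euclidean distance.

Like the original analysis, it requires the error probability to be bounded for every true interval. An error rate averaged over the whole field does not by itself guarantee this. Inequality 3 holds for any pattern of errors, so it could also be applied to classifiers that err mostly near their thresholds.
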